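# Instance Optimality under Per-record Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-record differential privacy (PrDP) lets the privacy budget of a record depend on its content, so the budgets must themselves stay secret. Chen, Sun, Xu and Dong showed that the error can depend on the smallest budget present in the dataset, rather than the smallest conceivable one. We ask for much more: can one mechanism match, on every dataset, the best mechanism that is told all the records and budgets in advance and protects only membership? For linear workloads, the answer depends on the norm. For maximum error it is yes, up to a polylogarithmic factor that is independent of the budgets. We also give a polynomial-time version under approximate PrDP, and determine the trade-off between radius and ratio in down-neighborhood optimality. For Euclidean error, and every other finite $\ell_p$, it is no: over $N$ record types, pure PrDP must lose a factor $2^{\Omega(\sqrt{(\log N)/p})}$. In every norm, one can still match the best mechanism that is told only which record types occur.

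## 1 Introduction

Under PrDP, a public function $\mathcal E$ assigns each record $r$ its own budget $\mathcal E(r)$. A bank, for example, may protect large balances more strongly than small ones. The smallest conceivable budget can then be around $10^{-12}$, which is useless for calibrating noise. Chen et al. [1] give a framework whose error depends instead on $\varepsilon_{\min}(D)$, the smallest budget in the dataset $D$.

The principle behind their result is that one should pay only for the records that are present. The number $\varepsilon_{\min}(D)$ captures a small part of it. A bank publishes thousands of counts and sums. How accurately it can do so depends on which queries its sensitive records touch, how many such records there are, and how the queries overlap on the actual customers.

We therefore compare with a mechanism that is designed after seeing $D$, and that must be private and accurate only on subsets of $D$. Call its error $\mathrm{OPT}(D)$. This is the down-neighborhood benchmark [1, 2] with unrestricted radius. Matching it raises two difficulties.

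**Challenge 1 (Lower bound).** The competitor may be biased, nonlinear and tailored to $D$. When budgets are small, the usual reconstruction bounds can miss its error by a factor $1/\varepsilon_{\min}(D)$.

**Challenge 2 (Privacy).** The competitor's design is a function of the whole dataset. In [1] only one threshold has to be learned privately. Here there are exponentially many designs.

**Problem Statement.** Is there one PrDP mechanism whose error on every $D$ is close to $\mathrm{OPT}(D)$, however small and uneven the budgets are?

### 1.1 Our Results

Consider any $k$ linear queries over $N$ record types, any budget function with values in $(0,1/2]$, and datasets of at most $n$ records. Errors hold with probability $2/3$. Let $\mathrm{OPT}(D,\rho)$ be the benchmark in which the competitor need only handle deletions of total budget at most $\rho$.

**Theorem 1 (Maximum error).** *There is a pure $\mathcal E$-PrDP mechanism whose $\ell_\infty$ error on every $D$ is*
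$$O(\log N\,\log k\,\log^{3.5}n)\cdot \mathrm{OPT}(D).$$
*For all $\rho\ge1$, this is $\tilde O(\sqrt{1+k/\rho})\cdot\mathrm{OPT}(D,\rho)$. The dependence on $k/\rho$ is optimal up to polylogarithmic factors.*

**Theorem 2 (Polynomial time).** *For $\delta\in(0,1)$, there is an $(\mathcal E,\delta\mathcal E)$-PrDP mechanism that uses $\mathrm{poly}(N,k,n,\log\frac1\delta)$ arithmetic operations and has $\ell_\infty$ error $\tilde O(\mathrm{OPT}(D))$ on every $D$.*

The maximum norm is the only $\ell_p$ norm for which Theorem 1 holds.

**Theorem 3 (Finite $p$).** *For every $1\le p<\infty$ and infinitely many $N$, there are a counting workload and a constant budget function, with $k,n\le N$, such that every pure PrDP mechanism has $\ell_p$ error at least $2^{\Omega(\sqrt{(\log N)/p})}\cdot\mathrm{OPT}(D)$ on some $D$.*

A weaker benchmark can always be met. Let $\mathrm{DOM}(D)$ be the optimal worst-case error of pure PrDP over all datasets, of any size, that use only record types occurring in $D$.

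**Theorem 4 (Every norm).** *For every norm on $\mathbb R^k$, there is a pure $\mathcal E$-PrDP mechanism whose error on every $D$ is $O(\log N\log^3n)\cdot\mathrm{DOM}(D)$.*

| Error norm | Competitor is told | Ratio under pure PrDP |
|---|---|---|
| $\ell_\infty$ | the dataset | polylogarithmic |
| $\ell_\infty$ | the dataset, radius $\rho$ | $\tilde\Theta(\sqrt{1+k/\rho})$ |
| $\ell_p$, $p<\infty$ | the dataset | $2^{\Omega(\sqrt{(\log N)/p})}$ |
| any | the record types | $O(\log N\log^3 n)$ |

The mechanisms of Theorems 1 and 4 are not efficient. For a single count, our logarithmic overhead is larger than the doubly logarithmic one in [1].

## 2 Related Work

Record-specific budgets were studied in [3, 4, 5], and their correlation with the data in [6]. Optimality results in these models concern particular tasks, such as Gaussian mean estimation [7].

Under uniform budgets, down-neighborhood and subset-based optimality are known for one-dimensional statistics [2, 8]. For $k$-dimensional means, the ratio in [9] grows like $\sqrt k$. Nikolov and Tang [10] prove instance-wise bounds in high dimension, but against unbiased mechanisms on a fixed domain.

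Geometric mechanisms [11, 12, 13] are nearly optimal for each workload on its *worst* dataset, with lower bounds from volume and discrepancy [11, 14]. The worst-case rate for pure query release was recently settled in [15]. We know of no published mechanism that competes, dataset by dataset, with arbitrary mechanisms for a general workload. Maximizing our bounds over $D$ also gives the maximum-error guarantee for small databases asked for in [12, 13].

Our framework combines nets of small datasets [16] with inverse-sensitivity scores [17] restricted to a family of easy inputs, as in private extension [18]. The lower bound builds on the covariance argument of [10, 19] and on the integration by parts used in score attacks [20]. The efficient mechanism uses private multiplicative weights [21] with individual privacy charging [22, 23], and peels off subdomains as PREM does [24].

## 3 Preliminary

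### 3.1 Notation

A dataset is a multiset over a universe $\mathcal U$ of $N$ record types. The size bound $n$ is public and is needed only for utility. A workload is a matrix $Q\in\mathbb R^{k\times\mathcal U}$ with columns $Q_u$, and $Q(D)=\sum_{r\in D}Q_r$. A mechanism *has error $\alpha$ on $D$* if its output is within $\alpha$ of $Q(D)$ with probability at least $2/3$.

We assume $N,k,n\ge2$ and put $J=\lceil\log_2n\rceil$. The notation $\tilde O$ hides factors polylogarithmic in $N,k,n$ and, where relevant, $1/\delta$. It never hides a dependence on $\mathcal E$.

### 3.2 Per-record Differential Privacy

Fix $\mathcal E:\mathcal U\to(0,1/2]$. Larger budgets can be capped, and our guarantees then refer to the capped function. Write $\mathcal E(S)=\sum_{r\in S}\mathcal E(r)$ and $d(D,D')=\mathcal E(D\triangle D')$.

A mechanism $\mathcal M$ is *$(\mathcal E,\delta)$-PrDP* if, whenever $D$ and $D'$ differ by inserting or deleting $r$, every event $A$ satisfies
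$$\Pr[\mathcal M(D)\in A]\le e^{\mathcal E(r)}\Pr[\mathcal M(D')\in A]+\delta .$$
In $(\mathcal E,\delta\mathcal E)$-PrDP the additive term is $\delta\mathcal E(r)$. The case $\delta=0$ is *pure* $\mathcal E$-PrDP. Both parameters add under composition.

We use two standard tools [25]. Their privacy loss on a pair of neighbors is proportional to the change in the scores on that pair, so the usual proofs give the following.

**Lemma 3.1.** *Let $f_1,\dots,f_s\ge0$ each change by at most $\mathcal E(r)$ when $r$ is inserted. Both procedures below are $\eta\mathcal E$-PrDP, and their guarantees hold with probability $1-\beta$.*

1. *Sampling $i$ with probability proportional to $e^{-\eta f_i/2}$ gives $f_i\le\min_jf_j+\frac2\eta\ln\frac s\beta$.*
2. *If some $f_j\le1$, the sparse vector technique stops no later than the first such $j$, at an index with $f_i=O(\frac1\eta\log\frac s\beta)$.*

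### 3.3 Optimality of PrDP Errors

Put $\delta_0=1/(100n)$. Consider $(\mathcal E,\delta_0)$-PrDP mechanisms defined on the subsets of $D$. Let $\mathrm{OPT}(D,\rho)$ be the infimum of those $\alpha$ for which one of them has error $\alpha$ on every $D'\subseteq D$ with $d(D,D')\le\rho$. Put $\mathrm{OPT}(D)=\mathrm{OPT}(D,\infty)$.

Replacing $\mathcal M$ by $S\mapsto Q(D)-\mathcal M(D\setminus S)$ shows that we may equivalently require accuracy on all $S\subseteq D$ with $\mathcal E(S)\le\rho$. Hence $\mathrm{OPT}(D,\rho)$ is monotone in $D$, and $\mathrm{OPT}(S)\le\mathrm{OPT}(D,\rho)$ for each such $S$.

**Lemma 3.2.** *Let $\rho\ge1$ and $\mathrm{OPT}(D,\rho)\le\alpha$. Every $S\subseteq D$ has $\|Q(S)\|\le(2+8\mathcal E(S))\alpha$. If $\mathcal E(S)\le1/2$, then $\|Q(S)\|\le2\alpha$.*

*Proof.* If the second claim failed, the accurate outputs for $S$ and $\emptyset$ would be disjoint. Group privacy would give $2/3\le e^{1/2}(1/3+n\delta_0)<0.57$. For the first claim, split $S$ into parts of budget at most $1/2$, all but one of which have budget above $1/4$. ∎

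**Lemma 3.3 (Packing [11]).** *Suppose a pure $\mathcal E$-PrDP mechanism has error $\alpha$ on datasets of total budget at most $m$ whose answers are pairwise more than $2\alpha$ apart. Then there are at most $\frac32e^m$ of them.*

*Proof.* On input $\emptyset$, each of the disjoint balls around the answers has probability at least $\frac23e^{-m}$. ∎

### 3.4 Matrix Facts

The norm $\gamma_2(B)$ is the minimum of $\max_j\|a_j\|_2\cdot\max_r\|b_r\|_2$ over factorizations $B_{jr}=\langle a_j,b_r\rangle$. It is at least every $|B_{jr}|$ and at most the largest Euclidean row norm. Writing $\|\cdot\|_*$ for the trace norm,
$$\|\mathrm{diag}(a)\,B\,\mathrm{diag}(b)\|_*\le\gamma_2(B)\|a\|_2\|b\|_2. \tag{1}$$

- **(F1)** [26] If $\langle B,Z\rangle\le\gamma_2(B)$ for all $B$, then $Z=\mathrm{diag}(\sqrt{p})\,O\,\mathrm{diag}(\sqrt w)$ for probability vectors $p,w$ and a matrix $O$ of operator norm at most $1$.
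- **(F2)** [27, 28] Every real matrix $A$ with $k$ rows has a sign vector $\chi$ with $\|A\chi\|_\infty=O(\sqrt{\log k})\,\gamma_2(A)$.
- **(F3)** [29] A sum $Y$ of independent positive semidefinite $s\times s$ matrices of norm at most $1$ satisfies $\mathbb E\|Y\|\le(e-1)\|\mathbb EY\|+\ln s$.

## 4 Straw-man Approaches

**Use the discrepancy of the records present.** Take $n\ge1/\varepsilon$ records of budget $\varepsilon$. If each lies in its own counting query, outputting zero shows that $\mathrm{OPT}(D)\le1$ in $\ell_\infty$. If all lie in the same query, then $\mathrm{OPT}(D)=\Theta(1/\varepsilon)$. The two instances have the same $\varepsilon_{\min}(D)$ and the same hereditary discrepancy. So even exact knowledge of both quantities does not determine the target.

**Select an answer by its distance to the data.** Inverse sensitivity scores an answer by the budget needed to make it correct. Under PrDP, inserting extremely sensitive records is almost free, so almost every answer can score well.

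We repair the second approach by measuring distance only to datasets that are about as easy as $D$. The difference of two easy datasets consists of two easy datasets, which lets us correct an estimate repeatedly.

## 5 A General Framework

Fix any norm. An *error profile* is a function $\phi\ge0$ on datasets of size at most $n$ with these properties:

- It is monotone under inclusion, and $\phi(\emptyset)=0$.
- It satisfies $\|Q(S)\|\le(2+8\mathcal E(S))\phi(S)$.
- Its positive values, rounded up to powers of two, form together with $0$ a set $\mathcal A$ of size $\mathrm{poly}(N,n)$.

By Lemma 3.2, $\mathrm{OPT}(\cdot,\rho)$ is a profile for $\rho\ge1$. For the last property, note that it lies between $1/2$ and $n$ times $\max_{r\in D}\|Q_r\|$.

Put $\mathcal H_\alpha=\{S:\phi(S)\le\alpha\}$. We call $\phi$ *$c$-coverable* if, for all $\alpha$ and $m$, there is a set $\mathcal N_{\alpha,m}$ of at most $e^{m/(16J)}$ points such that
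$$S\in\mathcal H_\alpha,\ \ \mathcal E(S)\le m\quad\Longrightarrow\quad\mathrm{dist}(Q(S),\mathcal N_{\alpha,m})\le c\alpha .$$
If a pure mechanism has error $\phi(D)$ on every $D$, then Lemma 3.3 gives such covers with $c=2$ and $\frac32e^m$ points. The framework is a converse, up to the factor $O(\log n)$ in the exponent.

Let $b_0=O(\log(Nn/\beta))$ be the bound of Lemma 3.1(2) for $|\mathcal A|$ scores, $\eta=1/2$ and failure probability $\beta/2$. Put $b=2b_0+4J\ln(2J/\beta)$ and $m_i=2^{-i}n+2b$.

> **Algorithm 1: Residual halving**
>
> 1. Choose $\alpha\in\mathcal A$ by the sparse vector technique with $\eta=1/2$, scanning the scores $d(D,\mathcal H_\alpha)$ in increasing order of $\alpha$. Set $a_0=0$.
> 2. For $i=1,\dots,J$, sample $a_i\in a_{i-1}+\mathcal N_{\alpha,m_{i-1}}-\mathcal N_{\alpha,m_{i-1}}$ with probability proportional to $e^{-f_i(a_i)/(4J)}$, where
> $$f_i(a)=\min\{d(D,D'):D'\in\mathcal H_\alpha,\ \|Q(D')-a\|\le2ic\alpha\}.$$
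> 3. Return $a_J$.

For privacy, each score is the distance from $D$ to a set determined by earlier outputs. Candidates for which that set is empty are discarded regardless of $D$, and $a_{i-1}$ is never discarded. By Lemma 3.1, the total cost is $\mathcal E/2+J\cdot\mathcal E/(2J)=\mathcal E$. For utility, we have the following.

**Theorem 5.1.** *If $\phi$ is a $c$-coverable profile, then with probability $1-\beta$,*
$$\|a_J-Q(D)\|=O\big((c+\log(Nn/\beta))\log n\big)\cdot\phi(D).$$

*Proof.* Condition on the guarantees of Lemma 3.1, with failure probability $\beta/2$ in Step 1 and $\beta/(2J)$ in each round. Then $\alpha\le2\phi(D)$ and $d(D,\mathcal H_\alpha)\le b_0$. Since $\mathcal H_\alpha$ is closed under subsets, it contains some $D^*\subseteq D$ with $d(D,D^*)\le b_0$.

We claim that for each $i$ there is $D_i\in\mathcal H_\alpha$ with
$$\|Q(D_i)-a_i\|\le2ic\alpha,\qquad d(D^*,D_i)\le m_i.$$
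Take $D_0=\emptyset$. For the inductive step, write
$$Q(D^*)=Q(D_{i-1})+Q(D^*\setminus D_{i-1})-Q(D_{i-1}\setminus D^*).$$
Both differences lie in $\mathcal H_\alpha$ and have budget at most $m_{i-1}$. Some candidate is therefore within $2ic\alpha$ of $Q(D^*)$, and its score is at most $b_0$. There are at most $e^{m_{i-1}/(8J)}$ candidates, so
$$f_i(a_i)\le b_0+m_{i-1}/2+4J\ln(2J/\beta).$$
A dataset $D_i$ attaining this score has $d(D^*,D_i)\le m_{i-1}/2+b=m_i$. This proves the claim.

Finally, the profile properties give $\|Q(D_J)-Q(D^*)\|\le(4+8m_J)\alpha$ and $\|Q(D^*)-Q(D)\|\le(2+8b_0)\phi(D)$. Since $m_J\le1+2b$, the bound follows. ∎

It remains to count answers. The cover must serve all easy datasets at once, although each may be easy because of a different competitor.

## 6 Maximum Error

Throughout this section the norm is $\ell_\infty$.

### 6.1 The Structure of Easy Datasets

The next lemma resolves Challenge 1. If any mechanism is accurate on the subsets of $S$, then the budget-rescaled workload on $S$ is a well-factorizable matrix plus a matrix with small rows.

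**Lemma 6.1.** *Let $|S|\le n$, $\varepsilon_r=\mathcal E(r)$ and $V\in[-\tau,\tau]^{k\times S}$. Suppose an $(\mathcal E,\delta_0)$-PrDP mechanism estimates $\sum_{r\in S'}\varepsilon_rV_r$ with error $\tau$ on every $S'\subseteq S$. Then $V=B+R$, where for some $\Gamma=O(\tau\log^{3/2}n)$ and all $j,r$,*
$$\gamma_2(B)\le\Gamma,\qquad|R_{jr}|\le\Gamma,\qquad\sum_r\varepsilon_rR_{jr}^2\le\Gamma^2. \tag{2}$$

*Proof.* Put $v(\pi)=\sum_r\pi_r\varepsilon_rV_r$ for $\pi\in[0,1]^S$. Write $\langle f,g\rangle_\varepsilon=\sum_r\varepsilon_rf(r)g(r)$, with norm $\|\cdot\|_\varepsilon$. In these inner products, $V_j$ denotes row $j$.

**Step 1: a smooth estimator.** We construct a multilinear map $\Phi:[0,1]^S\to\mathbb R^k$ such that, for every $\pi$,
$$\|\Phi(\pi)-v(\pi)\|=O(\tau),\qquad\partial_r\Phi_j(\pi)=\varepsilon_rB_{jr}(\pi)+O(\tau/n),\qquad\gamma_2(B(\pi))=O(\tau). \tag{3}$$

For $\xi\in\{0,1\}^S$, let $P_\xi$ be the output law on the corresponding subset. Define
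$$\omega_\xi(o)=e^{-\|o-v(\xi)\|/\tau},\qquad Z_\xi=\int\omega_\xi\,dP_\xi\ge\frac2{3e},\qquad\tilde P_\xi=\frac{\omega_\xi P_\xi}{Z_\xi}.$$
Let $\Phi(\xi)$ be the mean of $\tilde P_\xi$. Under $\tilde P_\xi$, the second moment of $\|o-v(\xi)\|$ is $O(\tau^2)$. This gives the first bound at $\xi$.

Let $\xi'$ be $\xi$ with coordinate $r$ flipped. By privacy, $P_{\xi'}=hP_\xi+\nu$, where $e^{-\varepsilon_r}\le h\le e^{\varepsilon_r}$ and the signed measure $\nu$ has total variation norm at most $2\delta_0$. The ratio $\omega_{\xi'}/\omega_\xi$ also lies in $[e^{-\varepsilon_r},e^{\varepsilon_r}]$. Hence $Z_\xi/Z_{\xi'}=1+O(\varepsilon_r+\delta_0)$, and
$$\tilde P_{\xi'}-\tilde P_\xi=(\varepsilon_rg_r+\delta_0g'_r)\tilde P_\xi+\omega_{\xi'}\nu/Z_{\xi'}$$
for functions $g_r,g_r'$ bounded by an absolute constant. Integrate $o_j-v_j(\xi)$ against both sides. Since $\|o-v(\xi)\|\,\omega_{\xi'}(o)\le2\tau$, we obtain
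$$\Phi_j(\xi')-\Phi_j(\xi)=\varepsilon_r\int(o_j-v_j(\xi))\,g_r(o)\,d\tilde P_\xi+O(\delta_0\tau).$$
The integral is an inner product in $L^2(\tilde P_\xi)$. One factor depends only on $j$ and has norm $O(\tau)$. The other depends only on $r$ and has norm $O(1)$. This proves (3) at the vertices for the multilinear extension of $\Phi$. Averaging over independent $\xi_r\sim\mathrm{Bernoulli}(\pi_r)$ proves it everywhere.

**Step 2: testing many rows at once.** Let $C\subseteq S$ have $\mathcal E(C)\le6m$. Take rows $j_1,\dots,j_m$ and functions $s_1,\dots,s_m:S\to[-1,1]$ supported on $C$. Suppose $H\ge1$ satisfies
$$\sum_is_i(r)^2\le H\ \text{ for all }r,\qquad\Big\|\sum_iz_is_i\Big\|_\varepsilon^2\le H\|z\|_2^2\ \text{ for all }z\in\mathbb R^m.$$
We claim that
$$\frac1m\sum_i\langle V_{j_i},s_i\rangle_\varepsilon\le O(\tau\sqrt H). \tag{4}$$

Draw $z\sim N(0,I_m)$. Then $\zeta_r=H^{-1/2}\sum_iz_is_i(r)$ has variance $\sigma_r^2\le1$. Set
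$$\pi_r=\tfrac12\big(1+e^{(\sigma_r^2-1)/2}\sin\zeta_r\big),\qquad c_r=e^{(\sigma_r^2-1)/2}\cos\zeta_r.$$
We have $\partial\pi_r/\partial z_i=c_rs_i(r)/(2\sqrt H)$, $|c_r|\le1$, and $\mathbb Ec_r=e^{-1/2}$ for every $r$. Gaussian integration by parts gives
$$2\sqrt H\;\mathbb E\big[z_i\,(v-\Phi)_{j_i}(\pi)\big]=e^{-1/2}\langle V_{j_i},s_i\rangle_\varepsilon-\mathbb E\sum_r\varepsilon_rB_{j_ir}(\pi)c_rs_i(r)+O(\tau).$$
The left side is $O(\tau\sqrt H)$. Now sum over $i$. The sum involving $B$ is the inner product of two $m\times C$ matrices. The first, $(B_{j_ir}c_r\sqrt{\varepsilon_r})$, has trace norm $O(\tau m)$ by (1). The second, $(s_i(r)\sqrt{\varepsilon_r})$, has operator norm at most $\sqrt H$. This proves (4).

**Step 3: duality.** Consider the three compact convex sets
$$\mathcal B=\{B:\gamma_2(B)\le1\},\quad\mathcal R_1=\Big\{R:\max_j\sum_r\varepsilon_r|R_{jr}|\le1\Big\},\quad\mathcal R_2=\{R:\max_j\|R_j\|_\varepsilon\le1\}.$$
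We show that $V\in\Gamma'(\mathcal B+\mathcal R_1+\mathcal R_2)$ for some $\tau\le\Gamma'=O(\tau\log^{3/2}n)$. By separation, it suffices to prove $\langle V,Z\rangle\le\Gamma'$ for every $Z$ whose inner product with each member of the three sets is at most $1$.

Write $Z_{jr}=\varepsilon_rt_j(r)$. The sets $\mathcal R_1$ and $\mathcal R_2$ give $\sum_j\|t_j\|_\infty\le1$ and $\sum_j\|t_j\|_\varepsilon\le1$. Let $p^0,w$ be the probability vectors from (F1). Choose a probability vector $p$ with
$$3p_j\ge p_j^0+\|t_j\|_\infty+\|t_j\|_\varepsilon,$$
and put $s_j=t_j/(3p_j)$, with $0/0=0$. Then $|s_j|\le1$, $\|s_j\|_\varepsilon\le1$, and
$$\langle V,Z\rangle=3\sum_jp_j\langle V_j,s_j\rangle_\varepsilon,\qquad\sum_jp_j\langle s_j,f\rangle_\varepsilon^2\le\sum_rw_rf(r)^2\ \text{ for all }f. \tag{5}$$

Define $\theta_r=w_r/\varepsilon_r+\sum_jp_js_j(r)^2+1/n$, so that $\sum_r\varepsilon_r\theta_r\le3$. Partition $S$ into $C_1=\{\theta_r>1/2\}$ and the sets $C_m=\{1/(2m)<\theta_r\le1/m\}$, for powers of two $2\le m\le n$. Each part has $\mathcal E(C_m)\le6m$.

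Fix $m$. Draw $j_1,\dots,j_m$ independently from $p$, and apply Step 2 to the functions $s_{j_i}\mathbf 1_{C_m}$ with the least valid $H$. For $m=1$ we have $H=1$. For $m\ge2$, each of the two conditions on $H$ bounds the norm of a sum of independent positive semidefinite matrices of norm at most $1$ (diagonal matrices, for the first condition). Both sums have expectation of norm at most $1$, by (5) and $\theta_r\le1/m$. So (F3) gives $\mathbb EH=O(\log n)$. Taking expectations in (4),
$$\sum_jp_j\langle V_j,s_j\mathbf 1_{C_m}\rangle_\varepsilon\le O(\tau\sqrt{\log n}).$$
Summing over the $O(\log n)$ parts bounds $\langle V,Z\rangle$ as required.

Thus $V=B+R$ with $B\in\Gamma'\mathcal B$ and $R\in\Gamma'(\mathcal R_1+\mathcal R_2)$. We have $|R_{jr}|\le\tau+\Gamma'\le2\Gamma'$. Pairing $R_j$ with its two summands gives $\|R_j\|_\varepsilon^2\le2\Gamma'^2+\Gamma'\|R_j\|_\varepsilon$, so $\|R_j\|_\varepsilon\le2\Gamma'$. Take $\Gamma=2\Gamma'$. ∎

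### 6.2 Covering the Answers

A dataset of total budget $m$ may contain vastly more than $m$ records. We show that if it is easy, far fewer than $m$ records describe its answers.

**Lemma 6.2.** *The profile $\mathrm{OPT}$ is $c$-coverable with $c=O(\log N\log k\log^{2.5}n)$. For $\rho\ge1$, the profile $\mathrm{OPT}(\cdot,\rho)$ is $\tilde O(\sqrt{1+k/\rho})$-coverable.*

*Proof.* For $\alpha=0$ all answers vanish, so fix $\alpha>0$. Let $V_{ju}$ be $Q_{ju}/\mathcal E(u)$ clipped to $[-16\alpha,16\alpha]$. This matrix does not depend on the dataset. Take $S$ with $\mathrm{OPT}(S,\rho)\le\alpha$ and $\mathcal E(S)\le m$, allowing $\rho=\infty$.

**Clipping.** Splitting any $T\subseteq S$ by sign and applying Lemma 3.2 gives
$$\sum_{r\in T}|Q_{jr}|\le(4+8\mathcal E(T))\alpha. \tag{6}$$
If $T$ consists of the records clipped in row $j$, the left side is at least $16\alpha\mathcal E(T)$. Hence $\mathcal E(T)\le1/2$. So on every subset of $S$, replacing $Q_r$ by $\mathcal E(r)V_r$ changes each answer by at most $8\alpha$.

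**Decomposition.** Split $S$ into at most $1+2m/\rho$ parts of budget at most $\rho$. Lemma 6.1 applies to each part with $\tau=16\alpha$. Both $\gamma_2^2$ and the squared row norms are subadditive when matrices are placed side by side. Thus (2) holds on $S$ with
$$\Gamma=O\big(\alpha\sqrt{1+m/\rho}\,\log^{3/2}n\big).$$

**Halving.** For a small enough power of two $s$, replace each record $r$ by $\lfloor\mathcal E(r)/s\rfloor$ copies of weight $s$. This changes $\sum_r\mathcal E(r)V_r$ by at most $\alpha$. We now double the weight repeatedly.

At weight $s$, let $T_s$ be the current multiset and put $E_s=\max_js\sum_{r\in T_s}R_{jr}^2$. Initially $E_s\le\Gamma^2$. On the columns $T_s$, the matrix with the $2k$ rows $(V_{jr})_r$ and $(R_{jr}^2/\Gamma)_r$ has $\gamma_2$ norm at most $\Gamma+\sqrt{E_s/s}$. Color its columns by (F2), keep the smaller color class, and double the weight. The total weight does not increase. Each weighted row sum changes by at most
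$$\Delta_s=\ell\,(s\Gamma+\sqrt{sE_s}),\qquad\text{where }1\le\ell=O(\sqrt{\log k}).$$
In particular, $E_{2s}\le E_s+\Gamma\Delta_s\le(\sqrt{E_s}+\ell\Gamma\sqrt s)^2$. It follows that $\sqrt{E_s}\le\Gamma+3\ell\Gamma\sqrt s$ throughout.

Stop at the first power of two $K\ge16J\ln(N+1)$. The accumulated error is $\sum_{s<K}\Delta_s=O(K\Gamma\log k)$. The result is $K$ times a sum of at most $m/K$ columns of $V$. There are at most $(N+1)^{m/K}\le e^{m/(16J)}$ such vectors.

For $\rho=\infty$, this proves the first claim. For finite $\rho$, use this cover when $m\le16Jk\ln(21n)$. For larger $m$, all answers lie in $[-10n\alpha,10n\alpha]^k$, and a grid of spacing $\alpha$ has at most $(21n)^k\le e^{m/(16J)}$ points. ∎

### 6.3 Proof of Theorem 1

Theorem 5.1 and Lemma 6.2, with $\phi=\mathrm{OPT}$, give the first bound.

With $\phi=\mathrm{OPT}(\cdot,\rho)$, they give a mechanism with error $\tilde O(\sqrt{1+k/\rho})\,\mathrm{OPT}(D,\rho)$ on every subset of $D$. That mechanism is a valid competitor. So the same quantity bounds $\mathrm{OPT}(D)$, which gives the second claim.

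For optimality, let $Q$ be a $k\times k$ Hadamard matrix, with $n=k$ and $\mathcal E\equiv1/2$. A subset of budget $\rho$ has at most $2\rho$ records. Private multiplicative weights [21] answers bounded queries on that many records with error $\tilde O(\sqrt\rho)$. Hence $\mathrm{OPT}(D,\rho)=\tilde O(\sqrt\rho)$ for all $D\subseteq\mathcal U$.

On the other hand, any decomposition (2) of $V=2Q$ gives $2k^{3/2}=\|V\|_*\le(1+\sqrt2)k\Gamma$. By Lemmas 3.2 and 6.1, $\mathrm{OPT}(\mathcal U)=\tilde\Omega(\sqrt k)$. So every mechanism has error $\tilde\Omega(\sqrt k)$ on some $D\subseteq\mathcal U$. ∎

A factor $\Omega(\log N)$ is also necessary. Take the $N$ point queries with $\mathcal E\equiv1/2$. A dataset of $\lfloor\ln N\rfloor$ equal records has $\mathrm{OPT}=O(1)$, but Lemma 3.3 forces error $\Omega(\log N)$ on one of these datasets.

## 7 Other Norms

### 7.1 Impossibility for Finite $p$

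We construct very many easy datasets whose answers are far apart. The construction uses the table of line restrictions from low-degree testing [30].

*Proof of Theorem 3.* Let $t\ge2$, $p'=\max(p,2)$, $W=2^t$ and $q=2^{\lceil p't\rceil}$. Each point of $\mathbb F_q^t$ lies on $\Delta=(q^t-1)/(q-1)$ lines, and there are $n=\Delta q^{t-1}$ lines in all.

A record is a line together with a polynomial function of degree at most $t$ on that line. Every record has budget $\varepsilon=W/n\le1/2$. For each $(a,b)\in\mathbb F_q^t\times\mathbb F_q$, one query counts the records whose line contains $a$ and whose function equals $b$ there. Thus $k=q^{t+1}$, $N=nk$ and $\log N=O(pt^2)$.

For a multilinear polynomial $f$ in $t$ variables, let $D_f$ contain the restriction of $f$ to every line. There are $q^W$ such datasets, each of total budget $W$. The vector $Q(D_f)$ is $\Delta$ times the indicator of the graph of $f$, so its norm is $Z=\Delta q^{t/p}$. By the Schwartz–Zippel lemma, distinct polynomials disagree on at least half the points. The answers are therefore pairwise at least $Z$ apart. Since $q^W>\frac32e^W$, Lemma 3.3 forces error at least $Z/2$ on some $D_f$.

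We now show that every $D_f$ is easy. The point–line incidence matrix $A$ satisfies $AA^{\mathsf T}=(\Delta-1)I+\mathbf 1\mathbf 1^{\mathsf T}$ and has constant row and column sums. Let $S\subseteq D_f$ contain a fraction $\theta$ of the lines. Then $h=\mathbf 1_S-\theta\mathbf 1$ is orthogonal to $\mathbf 1$, so
$$\|Ah\|_2^2\le\Delta n=\Delta^2q^{t-1}.$$
The entries of $Ah/\Delta$ lie in $[-1,1]$ and have mean square at most $1/q$. Hence
$$\|Q(S)-\theta Q(D_f)\|_p=\|Ah\|_p\le Zq^{-1/p'}\le Z/W.$$
The pure mechanism $S\mapsto(|S|+\mathrm{Lap}(1/\varepsilon))\,Q(D_f)/n$ thus has error $3Z/W$ on all subsets of $D_f$. The ratio is at least $W/6=2^{\Omega(\sqrt{(\log N)/p})}$. ∎

### 7.2 Adapting to the Record Types in Every Norm

*Proof of Theorem 4.* A *block* of type $u$ consists of $\lfloor1/(2\mathcal E(u))\rfloor$ copies of $u$. Its budget lies in $(1/4,1/2]$. Let $z_u$ be its answer vector.

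The argument of Lemma 3.2 gives $\mathrm{DOM}(D)\ge\frac12\max_{u\in D}\|z_u\|$. Adding Laplace noise to the count of each type gives $\mathrm{DOM}(D)=O(n)\max_{u\in D}\|z_u\|$. Also $\mathrm{DOM}$ is monotone and at least $\mathrm{OPT}$. So it is a profile.

Suppose $\mathrm{DOM}(S)\le\alpha$ with $\alpha>0$, and fix a competitor with error $2\alpha$. We first show, by partial coloring [31], that every set $T$ of types in $S$ has signs with
$$\Big\|\sum_{u\in T}\chi_uz_u\Big\|\le h=O(\alpha\log n).$$
Let $s=|T|$. Each of the $2^s$ unions of blocks of distinct types in $T$ has budget at most $s/2$. Averaging over the competitor's output on $\emptyset$, some point is within $2\alpha$ of the answers of at least $\frac23(2/\sqrt e)^s$ of these unions. For $s\ge10$ this number exceeds $e^{0.147s}$, which bounds the size of a Hamming ball of radius $s/30$. Two of the unions therefore differ in more than $s/30$ blocks. Their difference assigns signs to these blocks at cost $4\alpha$. Recurse on the remaining types, and sign the last nine or fewer arbitrarily.

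Next write $Q(S)=\sum_uw_uz_u$, where $w\ge0$ and $\sum_uw_u\le4\mathcal E(S)$. We round $w$ bit by bit, as in [32]. First round it down to a fine dyadic grid, at cost at most $\alpha$. When $w$ is a multiple of $s$, sign the types with $w_u/s$ odd, and add $s\chi$ or $-s\chi$, whichever does not increase $\sum_uw_u$. This costs at most $sh$ and makes $w$ a nonnegative multiple of $2s$.

Stop at the first power of two $K\ge64J\ln(N+1)$. The total cost is at most $\alpha+Kh$. If $\mathcal E(S)\le m$, there are at most $(N+1)^{4m/K}\le e^{m/(16J)}$ possible results. Thus $\mathrm{DOM}$ is $O(\log N\log^2n)$-coverable, and Theorem 5.1 applies. ∎

## 8 Conclusion & Future Work

For linear workloads under maximum error, keeping the records and their budgets secret costs only a polylogarithmic factor on every dataset. Under pure PrDP, this fails in every other $\ell_p$ norm. We do not know whether approximate PrDP restores instance optimality for Euclidean error, or whether the bound in Theorem 3 is tight. An efficient pure mechanism for Theorem 1 also remains to be found.

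## Appendix A: The Polynomial-Time Mechanism

We prove Theorem 2. Put $L=\ln(Nkn/\delta)$. The mechanism clips the workload, partitions the domain using privately fitted models, and measures each part with Gaussian noise. Each stage uses one third of the budget.

### A.1 Clipping

Run the sparse vector technique over the thresholds $t\in\{0\}\cup\{|Q_{ju}|/\mathcal E(u)\}$ in increasing order, with scores
$$\max_j\mathcal E\big(\{r\in D:|Q_{jr}|>t\,\mathcal E(r)\}\big).$$
By (6), the score at $16\,\mathrm{OPT}(D)$ is at most $1/2$. So with probability $9/10$, the chosen $t$ is at most $16\,\mathrm{OPT}(D)$ and has score $O(L)$.

Let $V_{ju}$ be $Q_{ju}/\mathcal E(u)$ clipped to $[-t,t]$. By (6), clipping changes the answers on every subset of $D$ by $O(L)\,\mathrm{OPT}(D)$. If $t=0$, output zero. Otherwise, Lemma 6.1 gives (2) on $D$ with $t\le\Gamma=\tilde O(\mathrm{OPT}(D))$. Rescale so that $t=1$.

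Let $x_u$ be $\mathcal E(u)$ times the multiplicity of $u$ in $D$, and write $x(C)=\sum_{u\in C}x_u$. It remains to estimate $Vx$ within $\tilde O(\Gamma)$. The mechanism does not know $\Gamma$.

### A.2 From a Model to a Factorization

A *model* on $\mathcal X\subseteq\mathcal U$ is a vector $y\in[1/N,n]^{\mathcal X}$. For a parameter $\Lambda=\Theta(L^3)$, it *passes the test* $f:\mathcal X\to\mathbb R$ if
$$|\langle f,x-y\rangle|\le\sqrt{\Lambda\langle f^2,x\rangle}+\Lambda\|f\|_\infty, \tag{7}$$
where sums run over $\mathcal X$. For $f\ge0$, (7) implies that each of $\langle f,x\rangle$ and $\langle f,y\rangle$ is at most twice the other plus $3\Lambda\|f\|_\infty$.

**Lemma A.1.** *From $(\mathcal X,y)$ one can compute, in polynomial time, a list of tests, a set $\mathcal Y\subseteq\mathcal X$, and a decomposition $V_{ju}=\langle A_j,F_u\rangle+R'_{ju}$ with $\|F_u\|_2\le1$ on $\mathcal Y$. If $y$ passes these tests, then for all $j$,*
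$$\|A_j\|_2=\tilde O(\Gamma),\qquad\Big|\sum_{u\in\mathcal Y}R'_{ju}(x_u-y_u)\Big|=\tilde O(\Gamma),\qquad x(\mathcal X\setminus\mathcal Y)\le\tfrac14x(\mathcal X)+4\Lambda.$$

*Proof.* **Construction.** Let $M=\max(1,y(\mathcal X))$ and $\tilde V_j=(V_{ju}\sqrt{y_u})_u$. For a probability vector $p$, put $G=\sum_jp_j\tilde V_j\tilde V_j^{\mathsf T}$. For each power of two $\lambda\in[M^{-1/2},1]$, put $H=G+\lambda^2I$ and consider the concave function $p\mapsto2\,\mathrm{tr}\,H^{1/2}$. Its second derivatives are bounded by $\mathrm{poly}(M)$. So the Frank–Wolfe method [33] finds in polynomial time a $p$ with duality gap at most $1$, which means
$$\tilde V_j^{\mathsf T}H^{-1/2}\tilde V_j\le T:=1+\mathrm{tr}(GH^{-1/2})\qquad\text{for all }j.$$
Write
$$\tilde V_j=(GH^{-3/4})(H^{-1/4}\tilde V_j)+\lambda^2H^{-1}\tilde V_j.$$
Here $\|GH^{-3/4}\|_F^2\le T$, $\|H^{-1/4}\tilde V_j\|_2^2\le T$ and $\|\lambda^2H^{-1}\tilde V_j\|_2^2\le\lambda T$. Divide coordinate $u$ by $\sqrt{y_u}$ and rescale the factors. This gives a decomposition with
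$$\|A_j\|_2\le\frac{4T}{\sqrt M},\qquad\sum_uy_u\|F_u\|_2^2\le\frac M{16},\qquad\sum_uy_uR_{ju}'^2\le\lambda T.$$
Choose the $\lambda$ that minimizes $g=T/\sqrt M+\sqrt{\lambda T}$, and let $\mathcal Y=\{u:\|F_u\|_2\le1\}$.

Include the tests $\mathbf 1_{\mathcal X}$, $\mathbf 1_{\mathcal X\setminus\mathcal Y}$, $R'_j\mathbf 1_{\mathcal Y}$ and $R_j'^2\mathbf 1_{\mathcal Y}$. We have $y(\mathcal X\setminus\mathcal Y)\le M/16$, and $|R'_{ju}|\le1+4g$ on $\mathcal Y$. So all three conclusions follow from (7) once we show that $g=\tilde O(\Gamma)$.

**Effective dimension of the data.** Fix any of the values $\lambda$ and its vector $p$. Put $w_u=(\sqrt{p_j}V_{ju})_j$, so that $\|w_u\|_2\le1$. For weights $\mu$, define
$$\Sigma_\mu=\sum_u\mu_uw_uw_u^{\mathsf T},\qquad e_\sigma(\mu)=\mathrm{tr}\big(\Sigma_\mu(\Sigma_\mu+\sigma^2I)^{-1}\big).$$
For all $C\subseteq\mathcal X$ and $\sigma>0$,
$$e_\sigma(x\mathbf 1_C)\le\Gamma\sqrt{x(C)}/\sigma+\Gamma^2/\sigma^2. \tag{8}$$
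To see this, let $X$ have columns $\sqrt{\mathcal E(r)}\,w_r$ for the records of $D$ in $C$. By (1) and (2), $X$ is the sum of a matrix of trace norm at most $\Gamma\sqrt{x(C)}$ and a matrix of Frobenius norm at most $\Gamma$. The left side $e$ of (8) equals $\langle X,Y\rangle$, where $Y=(XX^{\mathsf T}+\sigma^2I)^{-1}X$. This $Y$ has operator norm at most $1/(2\sigma)$ and Frobenius norm at most $\sqrt e/\sigma$. So $e\le\Gamma\sqrt{x(C)}/(2\sigma)+\Gamma\sqrt e/\sigma$, which implies (8).

**Transfer to the model.** For each power of two $\sigma\in[\lambda,2\sqrt M]$, let $z_u=(\Sigma_y+\sigma^2I)^{-1/2}w_u$. Then $e_\sigma(y)=\sum_uy_u\|z_u\|_2^2$ and $\sum_uy_uz_uz_u^{\mathsf T}\preceq I$.

Form the buckets $C=\{u:\ell/2<\|z_u\|_2^2\le\ell\}$, for $\ell=2^{-i}\sigma^{-2}$ and $0\le i\le\log_2M$. The remaining types contribute at most $\sigma^{-2}$ to $e_\sigma(y)$. For every $\lambda$, $\sigma$ and $C$, include the test $\mathbf 1_C$ and the tests $f_v(u)=\langle z_u,z_v\rangle^2\mathbf 1_C(u)$ for $v\in C$.

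A bucket contributes at most $a=\ell\,y(C)$. If $y(C)\le6\Lambda$, then $a\le6\Lambda/\sigma^2$. Otherwise $x(C)=\Theta(y(C))$, so $K=\sum_{u\in C}x_uz_uz_u^{\mathsf T}$ has trace $\Theta(a)$. Since $\langle f_v,y\rangle\le\ell$ and $\|f_v\|_\infty\le\ell^2$,
$$\mathrm{tr}\,K^2=\sum_{v\in C}x_v\langle f_v,x\rangle\le x(C)(2\ell+3\Lambda\ell^2)\le\theta^2\,\mathrm{tr}\,K,\qquad\text{where }\theta^2=4+6\Lambda\ell.$$
The ordered eigenvalues of $K$ are at most $\sigma^{-2}$ times those of $\Sigma_{x\mathbf 1_C}$. Together with Cauchy–Schwarz, this gives
$$\frac{\mathrm{tr}\,K}{2\theta^2}\le\mathrm{tr}\big(K(K+\theta^2I)^{-1}\big)\le e_{\theta\sigma}(x\mathbf 1_C).$$
By (8), $a=O(\Gamma\sqrt{M+\Lambda a}/\sigma+\Gamma^2/\sigma^2)$, and hence $a=O(\Gamma\sqrt M/\sigma+\Lambda\Gamma^2/\sigma^2)$. Summing over the buckets,
$$e_\sigma(y)=\tilde O(\Gamma\sqrt M/\sigma+\Gamma^2/\sigma^2).$$

The matrices $G$ and $\Sigma_y$ have the same nonzero eigenvalues $s^2\le M$. Match each $s$ to a scale $\sigma$ between $\max(s,\lambda)$ and twice that value. This gives
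$$T\le1+4\sum_\sigma\sigma\,e_\sigma(y)=\tilde O(\Gamma\sqrt M+\Gamma^2/\lambda).$$
If $\Gamma\le\sqrt M$, a value $\lambda$ within a factor two of $\Gamma/\sqrt M$ gives $g=\tilde O(\Gamma)$. Otherwise $\lambda=1$ gives $T\le1+M$ and $g=O(\Gamma)$. ∎

### A.3 Fitting a Model Privately

**Lemma A.2.** *Let $\eta=1/(3J)$. Given $\mathcal X_0\subseteq\mathcal U$, a polynomial-time $(\eta\mathcal E,\eta\delta\mathcal E)$-PrDP procedure outputs a set $\mathcal X\subseteq\mathcal X_0$ and a model $y$ on it. With probability $1-1/(10J)$, the model passes all its tests from Lemma A.1, and $x(\mathcal X_0\setminus\mathcal X)\le x(\mathcal X_0)/4+1$.*

*Proof.* Put $\kappa=\eta/(20L)$ and $\Lambda_0=\Lambda/16$. A *move* is a function $b=\pm2^{-i}f/\|f\|_\infty$, where $f\ne0$ is a current test and $1\le i\le J+1$. Define
$$\mathrm{gain}(b)=\langle b-2b^2,x\rangle-\langle b,y\rangle.$$

> **Algorithm 2: Model fitting**
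>
> 1. Set $\mathcal X=\mathcal X_0$, all $y_u=1/N$, and all charges $c_u=0$.
> 2. Scan the moves of $(\mathcal X,y)$, accepting each with log-odds $\kappa(\mathrm{gain}(b)-\Lambda_0/2)$. If none is accepted, return $(\mathcal X,y)$.
> 3. At the first acceptance, replace each $y_u$ by $y_u(1+b_u)$, clipped to $[1/N,n]$, and add $b_u^2$ to $c_u$. Remove from $\mathcal X$ all types with $c_u>4L$.
> 4. Stop if there have been more than $nL+1$ acceptances. Otherwise go to Step 2.

**Utility.** There are polynomially many trials, and $1/\kappa=O(L^2)$. Take the constant in $\Lambda$ large enough. Then, with the stated probability, all accepted moves have gain at least $2$ and all rejected moves have gain at most $\Lambda_0$.

Consider the potential $\sum_{u\in\mathcal X}(x_u\ln(x_u/y_u)-x_u+y_u)$. Its terms are nonnegative, so removing types cannot increase it. It starts at no more than $x(\mathcal X_0)L+1$. We have $\ln(1+b)\ge b-b^2$ for $|b|\le1/2$, and clipping $y$ raises the potential by at most $1$. So each acceptance lowers it by at least $1+\langle b^2,x\rangle$. Hence Step 4 never stops the algorithm, and $\sum_ux_uc_u\le x(\mathcal X_0)L+1$. This bounds the removed mass.

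At termination, every test, scaled so that $\|f\|_\infty=1$, satisfies
$$|\langle f,x-y\rangle|\le2h\langle f^2,x\rangle+\Lambda_0/h\qquad\text{for }h=2^{-1},\dots,2^{-J-1}.$$
Taking the largest such $h$ with $h^2\langle f^2,x\rangle\le\Lambda_0$ gives (7).

**Privacy.** Let $P,P'$ be the laws of the sequence of decisions on two neighbors, in either order, that differ in a record of type $u$ and budget $\varepsilon$. Put $a=1+2L/(\eta\varepsilon)$.

Given the past, let a trial accept with probability $\pi$ under $P$. Under $P'$ its log-odds shift by some $h$ with $|h|\le2\kappa\varepsilon|b_u|$, and $h=0$ if $u\notin\mathcal X$. In particular $|ah|\le1/2$. If $\varrho$ is the likelihood ratio of this trial and $I$ indicates acceptance, then
$$\mathbb E_P\big[\varrho^ae^{-a^2h^2I}\big]=\frac{1-\pi+\pi e^{ah-a^2h^2}}{(1-\pi+\pi e^h)^a}\le1.$$
Indeed, the numerator is at most $1+\pi ah$ and the denominator is at least $1+\pi ah$.

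The charge $c_u$ never exceeds $5L$, so the sum of $a^2h^2$ over accepted trials is at most $L$. Multiplying over the trials gives $\mathbb E_P(P'/P)^a\le e^L$. Finally, $(X-A)_+\le X^a/(aA^{a-1})$ for $X\ge0$ and $A>0$. Therefore
$$\mathbb E_P\big(P'/P-e^{\eta\varepsilon}\big)_+\le e^{-L}/a\le\eta\delta\varepsilon, \tag{9}$$
which is the claimed privacy guarantee. ∎

### A.4 Proof of Theorem 2

Run $J$ rounds, starting with the whole universe. In round $i$, apply Algorithm 2 to the types not yet assigned, and assign to that round the set $\mathcal Y_i$ given by Lemma A.1. With probability $9/10$, every round takes the unassigned mass from $W$ to at most $W/2+5\Lambda$. The mass left at the end is then $O(\Lambda)$, and ignoring it costs $O(\Lambda)$ per query.

For each round, release
$$\hat F_i=\sum_{u\in\mathcal Y_i}x_uF_u+N(0,81L\cdot I).$$
Answer query $j$ by summing $\langle A_j,\hat F_i\rangle+\sum_{u\in\mathcal Y_i}R'_{ju}y_u$ over the rounds, using each round's own model and decomposition.

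For privacy, the sets $\mathcal Y_i$ are disjoint. A record of budget $\varepsilon$ therefore moves the mean of the Gaussian release by at most $\varepsilon$. With $a=1+6L/\varepsilon$, this gives $\mathbb E_P(P'/P)^a\le e^{a^2\varepsilon^2/(162L)}\le e^L$, so (9) applies with $\eta=1/3$. The three stages compose to $(\mathcal E,\delta\mathcal E)$-PrDP.

For utility, Lemma A.1 and a Gaussian tail bound with failure probability $1/10$ give error $\tilde O(\Gamma)$ on all queries. Undoing the rescaling and adding the clipping bias, the error is $\tilde O(\mathrm{OPT}(D))$ with probability at least $7/10$. ∎
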